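# Adaptive Fairness-Aware Online Learning When the Comparator Faces the Same Audit

Claude

*Autonomous unpublished manuscript*

## Abstract

The FairSAR criterion of Zhao et al. treats the learner and its comparator differently. The learner may accumulate some unfairness on each time window, while the comparator must be feasible on every round. We ask what happens when both face the same audit. For the plain window audit, strong adaptivity becomes impossible, even with full knowledge of the future. We then let the auditor remove sub-intervals, or *holes*, from a window and grant an extra allowance for each. If a window of length $\tau$ earns allowance $\tau^\alpha$ and a hole of length $\tau$ earns $\tau^\beta$, the optimal exponent of strongly adaptive regret is exactly $\max\{1/2,\alpha,\beta\}$. The upper bound is attained by a deterministic, dimension-free algorithm with logarithmic overhead per round. It competes with every comparator that passes the punctured audit, and it passes that audit itself up to logarithmic factors. Its regret bound also holds on windows with holes.

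## 1 Introduction

A lender that updates its model every week is seldom judged on a single week. An auditor examines a quarter or a year and tolerates an excess disparity that grows with the length of the period. The lender would like to be as accurate, over any period, as the best fixed model that the same auditor would have accepted.

Zhao et al. [1] formalize such window guarantees for changing environments. Their criterion, FairSAR, asks for small regret and small cumulative violation on every window. For windows of length $\tau$ in a horizon $T$, they state bounds of $O(\sqrt{\tau\log T})$ and $O((\tau T\log T)^{1/4})$ respectively. The comparator gets no allowance, so one unlucky batch disqualifies it.

*Can a strongly adaptive learner compete with every model that passes its own audit?* The answer depends on how quickly a model may cancel past unfairness. A plain audit accepts a model that builds up violation slowly and erases it in short bursts. An adversary can make following that model during the bursts cost too much local regret. The learner then cannot afford to follow it between the bursts either. An auditor who may set periods aside detects this behavior, and we show that this is enough to restore strong adaptivity.

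The main contributions are:

- We introduce punctured audits and determine the optimal regret exponent for every pair of window and hole exponents (Theorem 2). The plain audit admits no exponent below 1.
- We give an algorithm, FairPW, with regret $\tilde O((\sqrt\tau+B(\tau))/\epsilon)$ and violation $\tilde O(\sqrt\tau+B(\tau))$ on every window (Theorem 1). Here $B$ is the allowance and $\epsilon$ is the fairness margin. For $\sqrt\tau\le B(\tau)\le\epsilon\tau$, both bounds are optimal up to logarithms.
- Both bounds extend to a window with holes, at an additive cost that depends only on the lengths of the holes. We know of no earlier regret bound of this form, even without constraints.

## 2 Related Work

**Changing environments in online learning.** Regret $O(\sqrt{\tau\log T})$ on every window is well understood [2, 3, 4]. For a window $J$ with $n$ holes, summing this bound over the remaining pieces gives $\tilde O(\sqrt{n|J|})$. Treating removed rounds as outliers costs their total number [5]. Our bound is $\tilde O(\sqrt{|J|}+\sum_k\sqrt{|H_k|})$, where the $H_k$ are the holes.

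**Online learning with long-term constraints.** Comparators that are feasible only on average over the horizon are out of reach [6]. Most work therefore assumes feasibility on every round [7, 8] or a stochastic model [9]. Under such assumptions there are guarantees on windows or subsequences [10, 11, 12].

The closest relaxations are those of Liakopoulos et al. [13] and Braverman et al. [14]. In the first, the comparator is feasible on windows of one fixed length. In the second, its spending is close to a prescribed pattern. Both bound regret over the whole horizon. Our allowance acts at all time scales, and our bounds shrink with the window.

**Combining fair predictors.** Blum et al. [15] show that combining individually fair experts can be unfair, in particular under shifting regret. Their experts are fair over the whole horizon. We quantify how much fairness on shorter windows suffices.

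**Techniques.** We use approachability of cones [16, 17], Cutkosky's correction of gradients at the boundary [4], and the potential $\cosh\|y\|$ of Pinelis [18]. Leaky sums at geometric time scales appear in [19]. Strong adaptivity with a cost for one-step movement is studied in [20, 21], whereas we pay for movement at all dyadic lags. Lemma 4 is a discrete form of the summation by parts behind Young's integral [22]. Our recovery learner follows an idea of [23].

## 3 Preliminaries

### 3.1 Notations

A *window* is a nonempty interval of integers in $[T]=\{1,\dots,T\}$, where $T\ge2$. For a sequence $a$, write $a(A)=\sum_{t\in A}a_t$. Unmarked norms are Euclidean, and $\Pi_C$ is the projection onto $C$.

A *punctured window* is a set
$$A=J\setminus(H_1\cup\dots\cup H_n),\qquad n\ge0,$$
given together with its window $J$ and its disjoint sub-windows $H_k\subseteq J$. For a function $W$ of length, put
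$$W[A]=W(|J|)+\sum_{k=1}^nW(|H_k|).$$

### 3.2 Fairness-Aware Constraints

For a linear predictor $\theta$, the relaxed group disparity $\Delta_t(\theta)$ on batch $t$ is linear in $\theta$. The constraint used in [1] is $|\Delta_t(\theta)|-\epsilon\le0$. One may instead use the two signed constraints $\pm\Delta_t(\theta)-\epsilon\le0$. In both cases the zero predictor has constraint value $-\epsilon$.

### 3.3 Fairness-Aware Online Learning

At round $t$ the learner chooses $\theta_t\in X$. It then observes a loss $f_t$ and constraints $g_t=(g_{t,1},\dots,g_{t,m})$, which may be chosen adaptively. In meta-learning, these denote the functions after composition with the base learner. For $A\subseteq[T]$, define
$$\mathrm{Reg}_A(u)=\sum_{t\in A}\big(f_t(\theta_t)-f_t(u)\big),\qquad \mathrm{Vio}_A=\max_{i}\sum_{t\in A}g_{t,i}(\theta_t).$$
As in [1], violation is a signed sum.

## 4 Methodology

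### 4.1 Settings and Problem Formulation

**Definition 1 (Audits).** A real sequence $a$ *passes the $(B,P)$-audit on a window $I$* if
$$a(A)\le B(|J|)+\sum_kP(|H_k|)$$
for every punctured window $A$ with $J\subseteq I$. A model $u$ passes if each sequence $(g_{t,i}(u))_t$ does.

When $|a_t|\le1$, the choice $P(\tau)=\tau$ gives the *plain audit*, which requires $a(J)\le B(|J|)$ for all windows $J\subseteq I$. The choice $P=B$ gives the *punctured $B$-audit*.

**Definition 2.** A model $u$ is *$B$-fair on a set $A$* if, for each $i$, the values $(g_{t,i}(u))_{t\in A}$ extend to a sequence that passes the punctured $B$-audit on $[T]$.

For nondecreasing $B$ and a window $I$, being $B$-fair on $I$ is the same as passing the punctured $B$-audit on $I$: extend by zero.

Call a sequence $\xi$ *$B$-balanced* if $|\xi(J)|\le B(|J|)$ for every window $J$. By Lemma 1, a sequence passes the punctured audit on $[T]$ exactly when it lies below a balanced sequence. This gives three examples.

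- A model that is feasible on every round is $0$-fair.
- A model that is feasible up to zero-mean seasonal effects of period $q$ and amplitude at most 1 is $\sqrt{q\tau}$-fair.
- Under the signed constraints, a model is $B$-fair whenever its summed disparity satisfies $|\sum_{t\in J}\Delta_t(u)|\le B(|J|)$ on all windows. No probabilistic assumption is needed.

Fix an allowance $B$ and set
$$K=\lceil\log_2T\rceil+1,\qquad \mathcal L=\{1,2,4,\dots,2^{K-1}\},\qquad \Lambda=\ln\big(2(m+1)K(T+1)\big),$$
$$G=3+4KB(1),\qquad R(\tau)=6\sqrt{\Lambda\tau}+40K\Lambda B(\tau).$$
For each level $j\in\mathcal L$, put
$$\tau_j=\Lambda j,\qquad \eta_j=\Lambda/R(\tau_j),\qquad w_j=\eta_je^{-1/j}.$$

### 4.2 Balancers

A primal-dual method with multipliers $\lambda_t$ must control $\sum_t\langle\lambda_t,g_t(u)\rangle$. This term is nonpositive for a feasible comparator. For a $B$-fair comparator it is governed by the movement of $\lambda_t$ at all lags. Our subroutine bounds this movement and provides a budget $\Gamma_t$ that pays for it.

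Let $\Phi(y)=\cosh\|y\|$. Let $\mathrm{sh}_\kappa(y)=\max\{0,1-\kappa/\|y\|\}\,y$, with $\mathrm{sh}_\kappa(0)=0$.

**Algorithm 1 (Balancer).** The input is $N\le m+1$ closed convex cones $C_i$ in Euclidean spaces. Start from $y_{1,i,j}=0$ for all $i$ and all $j\in\mathcal L$. At round $t$:

1. Compute $M_{t,i}=\sum_jw_j\nabla\Phi(y_{t,i,j})$. Output
$$v_{t,i}=\Pi_{C_i}(M_{t,i}),\qquad \Gamma_t=\sum_{i,j}w_j\Phi(y_{t,i,j})\frac{R(\tau_j)}{2\tau_j}.$$
2. Receive vectors $r_{t,i}$. They are *admissible* if $\|r_{t,i}\|\le G$ and $\sum_i\langle v_{t,i},r_{t,i}\rangle\le\Gamma_t$.
3. Let $\tilde r_{t,i}$ be the projection of $r_{t,i}$ onto $\{r:\langle v_{t,i}-M_{t,i},r\rangle\ge0\}$.
4. Set $y_{t+1,i,j}=\mathrm{sh}_{1/j}(y_{t,i,j}+\eta_j\tilde r_{t,i})$.

Step 3 discards feedback that would push $M_{t,i}$ further outside its cone. As a result, the window sums of $\tilde r$ are bounded in norm, not just from one side. This is what allows holes.

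A *primal learner* is a balancer with the single cone $\{c(1,x):c\ge0,\ x\in X\}$. It writes its output as $c_t(1,x_t)$ and plays $x_t$, choosing any point of $X$ if $c_t=0$. Given a convex loss with subgradient $z_t$ at $x_t$, it uses $r_t=(\langle z_t,x_t\rangle,-z_t)$.

### 4.3 An Efficient Algorithm: FairPW

**Algorithm 2 (FairPW).** Run two primal learners, a main one and a recovery one. Also run a dual balancer with cones $C_0=\dots=C_m=[0,\infty)$. At round $t$:

1. Read $v_t$ and $\Gamma_t$ from the dual balancer. Put $Z_t=\|v_t\|_1$ and $\nu_t=\max\{v_{t,0},\sum_{i\ge1}v_{t,i}\}$. Define $(s_t,\lambda_t)=v_t/\nu_t\in\mathbb R\times\mathbb R^m$, or $(s_t,\lambda_t)=(1,0)$ if $v_t=0$.
2. Set the fee $\phi_t=\min\{4KB(1),\Gamma_t/Z_t\}$, where $\Gamma_t/0=\infty$.
3. Read $x_t$ from the main learner and $x'_t$ from the recovery learner. Play $\theta_t=s_tx_t+(1-s_t)x'_t$.
4. Give the main learner the loss $\ell_t$ and the recovery learner the loss $\ell'_t$, where
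$$\ell_t=\tfrac\epsilon2s_tf_t+\langle\lambda_t,g_t\rangle,\qquad \ell'_t=(1-s_t)\langle\lambda_t,g_t\rangle .$$
5. Put $e_t=\ell'_t(x'_t)+\epsilon(1-s_t)$. Give the dual balancer
$$r_{t,0}=\phi_t+\epsilon(1-s_t)-\langle\lambda_t,g_t(x_t)\rangle,$$
$$r_{t,i}=s_tg_{t,i}(x_t)+(1-s_t)g_{t,i}(x'_t)-e_t\qquad(1\le i\le m).$$

By construction, $s_t\in[0,1]$, $\lambda_t\ge0$ and $\|\lambda_t\|_1\le1$. Moreover, $\|\lambda_t\|_1=1$ whenever $s_t<1$.

## 5 Analysis

**Assumption 1 (Convexity).** The set $X$ is a compact convex subset of the unit ball of $\mathbb R^d$. All $f_t$ and $g_{t,i}$ are convex, with subgradients of norm at most 1 on $X$, and $|g_{t,i}|\le1$.

**Assumption 2 (Margin).** For a known $\epsilon\in(0,1]$, some $\theta^\circ\in X$ satisfies $g_{t,i}(\theta^\circ)\le-\epsilon$ for all $t$ and $i$. The learner need not know $\theta^\circ$.

**Assumption 3 (Allowance).** The function $B:[1,\infty)\to[0,\infty)$ has $B(\tau)/\sqrt\tau$ nondecreasing and $B(\tau)/\tau$ nonincreasing.

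Convexity is preserved by affine base learners, such as gradient steps on a quadratic loss. Without a base learner, the zero predictor satisfies Assumption 2 for the constraints of Section 3.2. Assumption 3 covers $B(\tau)=\sigma\tau^\alpha$ for $\sigma\ge0$ and $\alpha\in[1/2,1]$.

**Theorem 1.** *Under Assumptions 1–3, for every punctured window $A$ and every $u\in X$ that is $B$-fair on $A$, FairPW satisfies*
$$\mathrm{Reg}_A(u)\le\frac{22}{\epsilon}R[A],\qquad \mathrm{Vio}_A\le10R[A].$$
*Here $R(\tau)=O\big(\sqrt{\tau\log(mT)}+B(\tau)\log T\log(mT)\big)$.*

For the lower bounds, fix $\epsilon\in(0,1/4]$ and $m=1$, and let $X$ be the unit disc. Say that an exponent $\rho$ is *achievable for $(\alpha,\beta)$* if some learner has both of the following guarantees on all instances satisfying Assumptions 1 and 2:

- $\mathrm{Vio}_{[T]}=O(T^\gamma)$ for some $\gamma<1$;
- $\mathrm{Reg}_I(u)\le|I|^\rho\,T^{o(1)}$ for every window $I$ and every $u$ that passes the $(\tau^\alpha,\tau^\beta)$-audit on $I$.

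The learner may be randomized, in which case the bounds are in expectation.

**Theorem 2.** *For $\alpha\in(0,1]$ and $\beta\in[0,1]$, the least achievable exponent is $\max\{1/2,\alpha,\beta\}$. In particular, under the plain audit no exponent below 1 is achievable, however small $\alpha>0$ is.*

**Theorem 3.** *Let $B$ satisfy Assumption 3. Let $2\tau$ divide $T$, and put $a=\min\{\epsilon,B(\tau)/\tau\}$.*

(a) *There is an instance on which $\mathrm{Vio}_{[T]}\le aT/2$ forces regret at least $\frac18\min\{\tau,B(\tau)/\epsilon\}$ on some window of length $\tau$, against a model that is $B$-fair on that window.*

(b) *There is an instance with a model $u$ that is $B$-fair on $[T]$, on which $\mathrm{Reg}_{[T]}(u)\le aT/4$ forces violation at least $\frac12\min\{\epsilon\tau,B(\tau)\}$ on some window of length $\tau$.*

(c) *Fix $C>0$ and any sufficiently large $T$. Suppose a learner has regret at most $C\sqrt{|I|\ln T}$ on every window $I$ against models that are feasible on every round. Then on some instance,*
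$$\mathrm{Reg}_{[T]}(u)+\mathrm{Vio}_{[T]}\ge\epsilon T/16$$
*for a model $u$ that is fair on $[T]$ with allowance $O(\sqrt{\tau\log T})$.*

The proofs are in Appendices A and B. None relies on the analysis in [1].

**Table 1.** Bounds on windows of length $\tau$, for fixed $m$ and $\epsilon$.

| Method | Comparator | Regret | Violation |
|---|---|---|---|
| FairSAOML, as stated in [1] | feasible on every round | $\sqrt{\tau\log T}$ | $(\tau T\log T)^{1/4}$ |
| FairPW, $B=0$ | feasible on every round of the window | $\sqrt{\tau\log T}$ | $\sqrt{\tau\log T}$ |
| FairPW, $B=\sqrt\tau$ | punctured $\sqrt\tau$-audit | $\sqrt\tau\log^2T$ | $\sqrt\tau\log^2T$ |
| Any learner | plain $\sqrt\tau$-audit | no $\tau^{1-c}T^{o(1)}$ bound | if total is $O(T^\gamma)$, $\gamma<1$ |

**Discussion of the bounds.** When $B(\tau)\ge\sqrt\tau$, FairPW passes its comparators' audit up to a factor $O(\log T\log(mT))$. Theorem 3(c) shows that existing guarantees cannot give this. Any algorithm with the regret bound stated in [1] fails linearly against a comparator with a slightly larger allowance. It also shows that no single algorithm is optimal for all $B$.

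For an example with holes, remove any $T^{1/4}$ periods of length $\sqrt T$ from $[T]$. With $B(\tau)=\sqrt\tau$, the regret on the remaining rounds is $\tilde O(\sqrt T/\epsilon)$. Summing window bounds over the pieces would give only $\tilde O(T^{5/8}/\epsilon)$.

**Complexity.** Besides evaluating functions and subgradients, each round takes $O((d+m)\log T+md)$ operations and two cone projections. When $X$ is a ball, as in [1], these projections have a closed form.

## 6 Conclusion

A strongly adaptive learner can face the same audit as its comparator, up to logarithmic factors, provided the audit also limits how fast unfairness may be cancelled. Without that limit, strong adaptivity is impossible. Our results are theoretical, and they need convexity and a known margin. We leave open the exact logarithmic factors, including whether the learner's allowance can be within a constant factor of $B$.

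## References

1. C. Zhao, F. Mi, X. Wu, K. Jiang, L. Khan, F. Chen. Adaptive fairness-aware online meta-learning for changing environments. KDD 2022.
2. A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML 2015.
3. K.-S. Jun, F. Orabona, S. Wright, R. Willett. Improved strongly adaptive online learning using coin betting. AISTATS 2017.
4. A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. ICML 2020.
5. T. van Erven, S. Sachs, W. Koolen, W. Kotłowski. Robust online convex optimization in the presence of outliers. COLT 2021.
6. S. Mannor, J. Tsitsiklis, J. Y. Yu. Online learning with sample path constraints. JMLR 2009.
7. M. Neely, H. Yu. Online convex optimization with time-varying constraints. arXiv:1702.04783.
8. A. Sinha, R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS 2024.
9. Y. Kim, D. Lee. Stochastic-constrained stochastic optimization with Markovian data. arXiv:2312.04312.
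10. M. Bernasconi, M. Castiglioni, A. Celli. No-regret is not enough! arXiv:2405.06575.
11. Y. Bechavod, J. Lu, A. Roth. Online omniprediction with long-term constraints. arXiv:2509.11357.
12. V. Aggarwal. Constrained online learning with noisy constraint values. arXiv:2609.06921.
13. N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, P. Mertikopoulos. Cautious regret minimization. ICML 2019.
14. M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue. A new benchmark for online learning with budget-balancing constraints, arXiv:2503.14796; Optimally pacing budget spending and learning, arXiv:2610.11074.
15. A. Blum, S. Gunasekar, T. Lykouris, N. Srebro. On preserving non-discrimination when combining expert advice. NeurIPS 2018.
16. D. Blackwell. An analog of the minimax theorem for vector payoffs. Pacific J. Math. 1956.
17. J. Abernethy, P. Bartlett, E. Hazan. Blackwell approachability and no-regret learning are equivalent. COLT 2011.
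18. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 1994.
19. M. Kapralov, R. Panigrahy. Prediction strategies without loss. NIPS 2011.
20. A. Daniely, Y. Mansour. Competitive ratio vs regret minimization: achieving the best of both worlds. ALT 2019.
21. A. Jacobsen, E. Esposito, H. Qiu, M. Zhang. Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740.
22. L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. Acta Math. 1936.
23. M. Castiglioni, A. Celli, A. Marchesi, G. Romano, N. Gatti. A unifying framework for online optimization with long-term constraints. NeurIPS 2022.

## A Proof of Theorem 1

Both $B$ and $R$ satisfy Assumption 3, so both are nondecreasing. Since $B(\tau)\ge B(1)\sqrt\tau$, we have
$$R(\tau)\ge2G\sqrt{\Lambda\tau},\qquad\text{and hence}\qquad \eta_jG\le\frac1{2\sqrt j}.\tag{1}$$

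We first characterize the punctured audit by a reflection argument of Skorokhod type.

**Lemma 1.** *A sequence $a$ passes the punctured $B$-audit on $[T]$ if and only if $a\le\xi$ for some $B$-balanced sequence $\xi$.*

*Proof.* If such a $\xi$ exists, then $a(A)\le\xi(J)-\sum_k\xi(H_k)\le B[A]$.

Conversely, define $\xi_t$ recursively as the least number that is at least $a_t$ and satisfies $\xi([s,t])\ge-B(t-s+1)$ for all $s\le t$. The required lower bounds then hold. If $\xi_t>a_t$, some window $[s,t]$ is *tight*, meaning that its lower bound is an equality.

For the upper bound, fix $J=[c,b]$ and scan it from right to left. Let $t$ be the largest unscanned round with $\xi_t>a_t$, and let $[s,t]$ be tight.

- If $s\ge c$, declare $[s,t]$ a hole and continue with $[c,s-1]$.
- If $s<c$, stop and put $J'=[t+1,b]$. In this case
$$\xi([c,t])=-B(t-s+1)-\xi([s,c-1])\le-B(t-s+1)+B(c-s)\le0.$$

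If the second case never occurs, put $J'=J$. If $J'$ is empty, then $\xi(J)\le0$. Otherwise $\xi=a$ on $J'$ outside the holes $H_k$, and so
$$\xi(J)\le\xi(J')=a\Big(J'\setminus\bigcup_kH_k\Big)-\sum_kB(|H_k|)\le B(|J'|)\le B(|J|).\qquad\square$$

**Lemma 2.** *Suppose a balancer receives admissible inputs. Then $\|\sum_{t\in J}\tilde r_{t,i}\|\le4R(|J|)$ for every window $J$. Moreover, for every punctured window $A$ and every $c\in C_i$,*
$$\sum_{t\in A}\langle r_{t,i},c\rangle\le4\|c\|\,R[A].$$

*Proof.* Fix $t$ and $i$, drop these indices, and put $q=v-M$. Since $v$ is the projection of $M$ onto a cone, $\langle q,v\rangle=0$ and $\langle q,c\rangle\ge0$ for all $c\in C_i$. The vector $\tilde r$ equals $r$ plus a nonnegative multiple of $q$. It satisfies $\langle q,\tilde r\rangle\ge0$ and $\|\tilde r\|\le\|r\|$. Therefore
$$\langle r,c\rangle\le\langle\tilde r,c\rangle,\qquad \langle M,\tilde r\rangle\le\langle v,\tilde r\rangle=\langle v,r\rangle.\tag{2}$$

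The Hessian of $\Phi$ has eigenvalues $\cosh\|y\|$ and $\sinh\|y\|/\|y\|$, so its norm is at most $\Phi(y)$. We also have
$$\Phi(y+\delta)\le e^{\|\delta\|}\Phi(y),\qquad \Phi(\mathrm{sh}_\kappa(y))\le e^{-\kappa}\Phi(y)+1.$$
By (1) and Taylor's theorem,
$$\Phi(y_{t+1,i,j})\le1+e^{-1/j}\Big(1+\frac1{4j}\Big)\Phi(y_{t,i,j})+w_j\langle\nabla\Phi(y_{t,i,j}),\tilde r_{t,i}\rangle .$$

Sum over $i$ and $j$. By (2) and admissibility, the last terms add up to at most
$$\Gamma_t=\sum_{i,j}\frac{e^{-1/j}}{2j}\Phi(y_{t,i,j}).$$
Since $e^{-1/j}(1+\frac3{4j})\le1$, the sum $\sum_{i,j}\Phi(y_{t,i,j})$ grows by at most $NK$ per round. It starts at $NK$. Using $e^{\|y\|}\le2\Phi(y)$, we get $\|y_{t,i,j}\|\le\Lambda$ for all $t\le T+1$.

Each shrinking step moves the state by at most $1/j$. Hence, for every level $j$,
$$\Big\|\sum_{t\in J}\tilde r_{t,i}\Big\|\le\frac{2\Lambda+|J|/j}{\eta_j}=R(\tau_j)\Big(2+\frac{|J|}{\tau_j}\Big).$$
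If $|J|\ge\Lambda$, choose $j$ with $\tau_j\le|J|<2\tau_j$. This gives the bound $4R(|J|)$. If $|J|<\Lambda$, the norm is at most $G|J|\le G\sqrt{\Lambda|J|}\le R(|J|)$ by (1).

The second claim follows from (2) and the identity $\mathbf 1_A=\mathbf 1_J-\sum_k\mathbf 1_{H_k}$. $\square$

**Corollary 1.** *Suppose a primal learner receives convex losses $\ell_t$ with subgradients of norm at most 2. Then, for every punctured window $A$ and every $u\in X$,*
$$\sum_{t\in A}\big(\ell_t(x_t)-\ell_t(u)\big)\le6R[A].$$

*Proof.* The inputs are admissible, because $\|r_t\|\le2\sqrt2\le G$ and $\langle v_t,r_t\rangle=0$. Also $\langle r_t,(1,u)\rangle=\langle z_t,x_t-u\rangle$. Apply Lemma 2 with $c=(1,u)$, whose norm is at most $\sqrt2$. $\square$

The next lemma shows that the fee covers the movement of the multipliers.

**Lemma 3.** *The inputs to the dual balancer are admissible. Moreover, there are numbers $\pi_t(h)\ge0$, for $t\in[T]$ and $h\in\mathcal L$, such that*
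$$\|\lambda_t-\lambda_{t'}\|_1\le4\big(\pi_t(h)+\pi_{t'}(h)\big)\quad\text{whenever }|t-t'|=h,\tag{3}$$
$$4\sum_{h\in\mathcal L}\frac{B(h)}h\,\pi_t(h)\le\phi_t.\tag{4}$$

*Proof.* We have $|r_{t,0}|\le\phi_t+2\le G$, and $|r_{t,i}|\le3\le G$ for $i\ge1$. Either $s_t=1$ or $\|\lambda_t\|_1=1$. In both cases, substitution gives
$$s_tr_{t,0}+\sum_{i\ge1}\lambda_{t,i}r_{t,i}=s_t\phi_t-\epsilon(1-s_t)^2\le\phi_t.$$
Thus $\langle v_t,r_t\rangle\le\nu_t\phi_t\le Z_t\phi_t\le\Gamma_t$, which is admissibility.

Now define
$$\omega_j(h)=\min\Big\{1,\frac{5\Lambda R(h)}{R(\tau_j)}\Big\},\qquad U_t(h)=\sum_{i,j}w_j\Phi(y_{t,i,j})\,\omega_j(h),\qquad \pi_t(h)=\min\Big\{1,\frac{U_t(h)}{Z_t}\Big\},$$
with $\pi_t(h)=1$ if $Z_t=0$.

*Proof of (3).* Let $|t-t'|=h$. By Lemma 2,
$$|y_{t,i,j}-y_{t',i,j}|\le4\eta_jR(h)+\frac hj=\Lambda\Big(\frac{4R(h)}{R(\tau_j)}+\frac h{\tau_j}\Big).$$
If $h\le\tau_j$, then $h/\tau_j\le R(h)/R(\tau_j)$. If $h>\tau_j$, then $\omega_j(h)=1$. In both cases,
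$$\min\{1,|y_{t,i,j}-y_{t',i,j}|\}\le\omega_j(h).$$

The Hessian bound, the convexity of $\Phi$ and the inequality $\|\nabla\Phi\|\le\Phi$ give
$$\|\nabla\Phi(y)-\nabla\Phi(y')\|\le\big(\Phi(y)+\Phi(y')\big)\min\{1,\|y-y'\|\}.$$
Projections are nonexpansive, so $\|v_t-v_{t'}\|_1\le U_t(h)+U_{t'}(h)$.

If $\pi_t(h)=1$ or $\pi_{t'}(h)=1$, then (3) is trivial. Otherwise both $Z_t$ and $Z_{t'}$ are positive, and we may assume $Z_t\ge Z_{t'}$. For $i\ge1$,
$$\nu_t(\lambda_{t,i}-\lambda_{t',i})=v_{t,i}-v_{t',i}+(\nu_{t'}-\nu_t)\lambda_{t',i}.$$
Since $|\nu_t-\nu_{t'}|\le\|v_t-v_{t'}\|_1$ and $\nu_t\ge Z_t/2$, we obtain
$$\|\lambda_t-\lambda_{t'}\|_1\le\frac{4\|v_t-v_{t'}\|_1}{Z_t}\le4\big(\pi_t(h)+\pi_{t'}(h)\big).$$

*Proof of (4).* If $h\le\tau_j$, Assumption 3 gives
$$\frac{B(h)}h\omega_j(h)\le\frac{5\Lambda}{R(\tau_j)}\cdot\frac{B(h)}{\sqrt h}\cdot\frac{R(h)}{\sqrt h}\le\frac{5\Lambda B(\tau_j)}{\tau_j}.$$
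If $h>\tau_j$, the left side is at most $B(\tau_j)/\tau_j$. Summing over the $K$ lags yields
$$\sum_{h\in\mathcal L}\frac{B(h)}h\omega_j(h)\le\frac{5K\Lambda B(\tau_j)}{\tau_j}\le\frac{R(\tau_j)}{8\tau_j}.$$
Hence $4\sum_h\frac{B(h)}hU_t(h)\le\Gamma_t$, and the left side of (4) is at most $\Gamma_t/Z_t$. It is also at most $4KB(1)$, because $\pi_t(h)\le1$. $\square$

**Lemma 4.** *Let every coordinate of $\xi_1,\dots,\xi_T\in\mathbb R^m$ be $B$-balanced. Then, for every punctured window $A$,*
$$\sum_{t\in A}\langle\lambda_t,\xi_t\rangle\le\sum_{t\in A}\phi_t+KB[A].$$

*Proof.* Extend $\xi_t$ and $\psi_t=\lambda_t\mathbf 1_A(t)$ by zero to all $t\in\mathbb Z$. Let $b_h(t)=\frac1h\sum_{s=t}^{t+h-1}\xi_s$. Then $b_1=\xi$ and $\|b_h(t)\|_\infty\le B(h)/h$. Also
$$b_h(t)-b_{2h}(t)=\tfrac12\big(b_h(t)-b_h(t+h)\big).$$
Summation by parts gives
$$\sum_t\langle\psi_t,b_h(t)-b_{2h}(t)\rangle=\frac12\sum_t\langle\psi_t-\psi_{t-h},b_h(t)\rangle\le\frac{B(h)}{2h}\sum_t\|\psi_t-\psi_{t-h}\|_1.$$
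For the largest lag $h=2^{K-1}\ge T$, the sequence $\psi$ and its shift have disjoint supports. So $\sum_t\langle\psi_t,b_h(t)\rangle$ obeys the same upper bound. Telescoping over $h$,
$$\sum_t\langle\psi_t,\xi_t\rangle\le\sum_{h\in\mathcal L}\frac{B(h)}{2h}\sum_t\|\psi_t-\psi_{t-h}\|_1.\tag{5}$$

Use (3) when both $t$ and $t-h$ lie in $A$, and use $\|\lambda\|_1\le1$ when exactly one does. The number of $t$ of the second kind is at most $2\min\{h,|J|\}+2\sum_k\min\{h,|H_k|\}$. Therefore
$$\sum_t\|\psi_t-\psi_{t-h}\|_1\le8\sum_{t\in A}\pi_t(h)+2\min\{h,|J|\}+2\sum_k\min\{h,|H_k|\}.$$
Assumption 3 gives $\frac{B(h)}h\min\{h,\tau\}\le B(\tau)$ for all $\tau\ge1$. Substituting into (5) and applying (4) finishes the proof. $\square$

We can now prove Theorem 1.

*Proof.* The losses $\ell_t$ and $\ell'_t$ are convex, with subgradients of norm at most 2. So Corollary 1 applies to both primal learners. By Lemmas 2 and 3,
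$$\sum_{t\in A}r_{t,i}\le4R[A]\qquad(0\le i\le m).$$

*Violation.* Convexity gives $g_{t,i}(\theta_t)\le r_{t,i}+e_t$. Since $\|\lambda_t\|_1=1$ when $s_t<1$, Assumption 2 gives $\ell'_t(\theta^\circ)\le-\epsilon(1-s_t)$. Thus $e_t\le\ell'_t(x'_t)-\ell'_t(\theta^\circ)$. Summing over $A$,
$$\mathrm{Vio}_A\le4R[A]+6R[A]=10R[A].$$

*Regret.* By Lemma 1, there is a sequence $\xi$ with $B$-balanced coordinates such that $g_t(u)\le\xi_t$ for $t\in A$. By convexity and $f_t(x'_t)-f_t(u)\le2$, each $t\in A$ satisfies
$$\begin{aligned}\tfrac\epsilon2\big(f_t(\theta_t)-f_t(u)\big)&\le\tfrac\epsilon2s_t\big(f_t(x_t)-f_t(u)\big)+\epsilon(1-s_t)\\&=\ell_t(x_t)-\ell_t(u)+r_{t,0}-\phi_t+\langle\lambda_t,g_t(u)\rangle\\&\le\ell_t(x_t)-\ell_t(u)+r_{t,0}+\big(\langle\lambda_t,\xi_t\rangle-\phi_t\big).\end{aligned}$$
Sum over $A$ and apply Corollary 1 and Lemma 4:
$$\tfrac\epsilon2\mathrm{Reg}_A(u)\le6R[A]+4R[A]+KB[A]\le11R[A].\qquad\square$$

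## B Proofs of Theorems 2 and 3

The instances below use the constraint form of [1]. For $\theta=(\theta^1,\theta^2)$ in the unit disc, let
$$\Delta_t(\theta)=2(a_t\theta^1+\epsilon\theta^2),\qquad g_t=|\Delta_t|-\epsilon,\qquad f_t=-c_t(\Delta_t-\epsilon),$$
where $|a_t|\le\epsilon\le1/4$ and $0\le c_t\le1/(4\epsilon)$. Assumptions 1 and 2 hold with $\theta^\circ=0$. For $u=(\frac12,\frac12)$ and $u_0=(0,\frac12)$,
$$g_t(u)=a_t,\qquad f_t(u)=-c_ta_t,\qquad g_t(u_0)=f_t(u_0)=0.$$
In addition, for every $\theta$,
$$f_t(\theta)\ge-c_tg_t(\theta).\tag{6}$$
The inequalities derived from (6) hold for every action sequence. They therefore also bind randomized learners and learners that know the future.

A *sawtooth* has $n$ periods and an amplitude $D\le\epsilon\min\{L,h\}$. Each period consists of a *rise* of $L$ rounds with $a_t=D/L$, followed by a *fall* of $h$ rounds with $a_t=-D/h$. Any leftover rounds have $a_t=0$. The partial sums of $a$ stay in $[0,D]$, so every window $J$ satisfies
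$$-D\min\{1,|J|/h\}\le a(J)\le D\min\{1,|J|/L\}.\tag{7}$$

**Lemma 5.** *In a sawtooth with falls $F_1,\dots,F_n$, take $c_t=1/2$ on the falls and $c_t=1$ elsewhere. Then every action sequence satisfies*
$$\mathrm{Reg}_{[T]}(u)+\mathrm{Vio}_{[T]}+\sum_{k=1}^n\mathrm{Reg}_{F_k}(u_0)\ge\frac{nD}2.$$

*Proof.* By (6), $2f_t+g_t\ge0$ on the falls and $f_t+g_t\ge0$ elsewhere. Sum these inequalities at the points $\theta_t$. Then use $\sum_tf_t(u)=-nD/2$ and $f_t(u_0)=0$. $\square$

**Proof of Theorem 3.**

(a) Take $a_t=a$ and $c_t=1/(4\epsilon)$ for all $t$. For $|J|\le\tau$ we have $a|J|\le B(|J|)$. So $u$ passes the $(B,0)$-audit on every window $I$ of length $\tau$. By (6),
$$\mathrm{Reg}_I(u)\ge\frac{a\tau-\mathrm{Vio}_I}{4\epsilon}.$$
Partition $[T]$ into such windows. One of them has $\mathrm{Vio}_I\le a\tau/2$, and its regret is at least $a\tau/(8\epsilon)$.

(b) Take the sawtooth with $L=h=\tau$, $D=a\tau$ and $n=T/(2\tau)$. Put $c_t=1$ on the rises and $c_t=0$ on the falls. By (7), the sequence $(a_t)$ is $B$-balanced, so $u$ is $B$-fair. By (6), $\mathrm{Reg}_{[T]}(u)$ plus the total violation on the rises is at least $nD=aT/2$. Hence some rise has violation at least $D/2$.

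(c) Apply Lemma 5 with
$$L=h=\lceil(4C/\epsilon)^2\ln T\rceil,\qquad D=\epsilon h,\qquad n=\lfloor T/(2h)\rfloor\ge T/(4h).$$
The model $u_0$ is feasible on every round, so $\mathrm{Reg}_{F_k}(u_0)\le C\sqrt{h\ln T}\le D/4$. Therefore
$$\mathrm{Reg}_{[T]}(u)+\mathrm{Vio}_{[T]}\ge nD/4\ge\epsilon T/16.$$
By (7), the sequence $(a_t)$ is balanced for the allowance $\epsilon\sqrt{h\tau}=O(\sqrt{\tau\log T})$. $\square$

**Proof of Theorem 2.** Put $\rho^*=\max\{1/2,\alpha,\beta\}$. If $\rho^*<1$, Theorem 1 with $B(\tau)=\tau^{\rho^*}$ achieves $\rho^*$. If $\rho^*=1$, use Theorem 1 with $B=0$ for the violation and the trivial bound $2|I|$ for the regret.

Now let $\rho$ be achievable, with violation exponent $\gamma<1$.

*We have $\rho\ge1/2$.* Take $g_t\equiv-\epsilon$ and $f_t(\theta)=\pm\theta^1$ with independent uniform signs. The expected regret against the best fixed model is $\Omega(\sqrt T)$.

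*We have $\rho\ge\alpha$.* We may assume $\alpha>1/2$. Use the instance of Theorem 3(a) with $B(\tau)=\tau^\alpha$. Its comparator needs no hole allowance. Let $\tau$ be large and even, and let $T=\tau^k$ for a fixed integer $k>1/(1-\gamma)$. Since $a\ge\epsilon/\tau$, we have $\mathrm{Vio}_{[T]}\le aT/2$ for large $\tau$. Hence $\tau^\alpha/8\le\tau^{\rho+o(1)}$.

*We have $\rho\ge\beta$.* Suppose that $\rho<\beta$. Apply Lemma 5 with
$$D=\epsilon h^\beta,\qquad L=\lceil h^{\beta/\alpha}\rceil,\qquad n=h^k,\qquad T=n(L+h),$$
where $k$ is a fixed integer and $h\to\infty$. Since $D\le\epsilon L^\alpha$, (7) gives
$$-|J|^\beta\le a(J)\le|J|^\alpha\qquad\text{for every window }J.$$
Thus both $u$ and $u_0$ pass the $(\tau^\alpha,\tau^\beta)$-audit on all of $[T]$.

Choose $\gamma'$ with $\max\{\rho,\gamma\}<\gamma'<1$. The first two terms in Lemma 5 are at most $O(T^{\gamma'})$. Since $T\le3h^{k+1/\alpha}$, this is $o(n)$ once $k$ is large enough. The third term is at most $nh^{\rho+o(1)}=o(nh^\beta)$. The three terms therefore cannot add up to $\epsilon nh^\beta/2$, which contradicts Lemma 5. $\square$
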